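# The exact approximability threshold of optimistic bilevel price regulation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic bilevel problems in which the leader chooses unconstrained prices that enter linearly a convex lower level problem over a fixed compact set. The leader minimizes a nonnegative, smooth and strongly convex function of the prices and of the priced quantities. Let $\chi$ be the condition number of this function, and let
$$\rho(\chi)=\frac{\chi}{2\arctan\frac{\chi}{\chi+2}}.$$
We show that $O(\eta^{-1}(\chi+\log\eta^{-1}))$ regularized lower level problems suffice to compute a feasible point within a factor $(1+\eta)\rho(\chi)$ of the global optimum. This count does not depend on the dimensions, and the lower level may be nonsmooth and have multiple solutions. For every rational $\chi$, any factor below $\rho(\chi)$ is NP-hard to attain, even when the lower level is a linear program. The market regulation model of Lampariello and Sagratella also has price bounds. Its threshold is $1/\arctan(3/4)\approx1.554$, provided that no good is oversupplied at its price floor or undersupplied at its price cap. Without this proviso, every constant factor is NP-hard. The analysis also yields a Fenchel–Young inequality with the sharp remainder constant $\pi/4$.

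**Keywords** Bilevel programming · Value function · Global optimization · Approximation algorithms · Hardness of approximation

## 1 Introduction

Bilevel programs are strongly NP-hard already with linear data [14], and nonlinear data make matters worse [8]. Methods intended for large problems therefore usually aim at stationary points. Lampariello and Sagratella [16] compute such points for problems with a fully convex lower level, by relaxing the optimal value constraint and solving a sequence of convex programs. Later work covers broader classes [13, 25], gives complexity bounds [17], and establishes stationarity for the unrelaxed problem under constraint qualifications [4].

The application in [16] raises a different question. A regulator sets prices, firms respond, and the regulator wants low prices together with a supply close to the demand. The authors report that their method often returns nearly global solutions of this model. Their theory does not explain this, and stationarity alone cannot do so (see Example 2). How close to the *global* optimum of the *unrelaxed* problem can one get with a moderate number of convex programs?

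Few global guarantees of this kind are available. Xiao and Chen [24] obtain global convergence under Polyak–Łojasiewicz conditions on a penalty function. A logarithmic approximation factor is known for revenue-maximizing tolls [21]. Continuous network design admits constant factors and is APX-hard, with constants that do not match [12]. For regulation with a least-squares objective and unconstrained prices, Minty's parametrization of monotone graphs [19] gives the factor 2 in a few lines (Appendix B). We know of no better factor, and of no matching hardness result.

We answer the question exactly for the class introduced in Sect. 2. There, prices are unconstrained and enter a convex lower level linearly. The upper level objective is a nonnegative, smooth and strongly convex function of prices and priced quantities, with condition number $\chi$.

In Sect. 3 we penalize the optimal value constraint with a weight that preserves convexity, and we prove that this relaxation loses at most the factor $\rho(\chi)$. In Sect. 4 we turn the proof into an algorithm. Each iteration solves two copies of the lower level problem, each with a quadratic term added. In Sect. 5 we show that no polynomial-time algorithm has a smaller factor, unless P = NP. In Sect. 6 we return to the model of [16], price bounds included. Its threshold is $\rho(1)\approx1.554$ under a boundary condition on the supply, and no constant factor is attainable without that condition, unless P = NP. Appendix A gives an exponential oracle lower bound that needs no complexity assumption. Appendix B discusses other lower levels.

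Some of the ingredients are classical. Gap penalties have long been used in bilevel programming, see e.g. [18], and integrating a slope estimate is a standard route to error bounds [3]. The inequality in Theorem 3.1(ii) is of Brøndsted–Rockafellar type [10]; Carlier's inequality [11] gives it with $1/2$ in place of $\pi/4$. Encoding two-prover games as quadratic programs is a known technique, see [7], and see [9] for the hardness of norm maximization. Hiding a better solution behind a worst-case instance of a relaxation is in the spirit of [23].

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $N_X$, $\delta_X$ and $\sigma_X$ for the normal cone, the indicator function and the support function of a convex set $X$. For a convex function $\Phi$, we denote by $\Phi^*$ its conjugate and by $\operatorname{prox}_{h\Phi}(v)$ the minimizer of $\Phi+\|\cdot-v\|^2/(2h)$. Standard facts of convex analysis are taken from [22]. As in [16, Sect. 4], convex subproblems are assumed to be solved exactly.

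## 2 A class of price regulation problems

We consider the Standard optimistic Bilevel Problem
$$\underset{x\in\mathbb R^n,\;y}{\text{minimize}}\quad F(x,By)\qquad\text{s.t.}\quad y\in S(x),\tag{SBP}$$
where $B\in\mathbb R^{n\times m}$ and $S(x)$ is the solution set of
$$\underset{y}{\text{minimize}}\quad f(x,y)\triangleq c(y)-x^TBy\qquad\text{s.t.}\quad y\in U.\tag{1}$$
Here $x$ is a price vector, $y$ is a production plan with cost $c(y)$, and $q=By$ lists the quantities sold. We write $z=(x,q)$. The blanket assumptions are as follows.

- **(A1)** The set $U\subset\mathbb R^m$ is nonempty, convex and compact, and $c:U\to\mathbb R$ is convex and lower semicontinuous.
- **(A2)** The function $F:\mathbb R^{2n}\to[0,\infty)$ is differentiable, and there are constants $0<\mu\le L$ such that, for all $z,z'$,
$$\tfrac\mu2\|z'-z\|^2\le F(z')-F(z)-\nabla F(z)^T(z'-z)\le\tfrac L2\|z'-z\|^2 .$$

We set
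$$\chi\triangleq\frac L\mu,\qquad\alpha\triangleq\arctan\frac{\chi}{\chi+2},\qquad\rho(\chi)\triangleq\frac{\chi}{2\alpha}.$$
Thus $\rho(1)=1/\arctan(3/4)$, and $\rho(\chi)\sim2\chi/\pi$ as $\chi\to\infty$. The optimal value of (SBP) is denoted by $F^\star$.

**Definition 1** A pair $(x,y)$ is a *$\rho$-approximate solution* of (SBP) if $y\in S(x)$ and $F(x,By)\le\rho F^\star$.

**Example 1** Let $F(x,q)=\kappa\|x-l\|^2+(1-\kappa)\|q-d\|^2$ with $0<\kappa<1$. Replacing $x$ by $\lambda x$ and $B$ by $B/\lambda$ leaves the lower level unchanged. For $\lambda^4=\kappa/(1-\kappa)$ the two weights become equal. Hence one can take $\chi=1$ for every $\kappa$.

This is the objective of the regulator in [16]. With $B=-I$ it also describes the choice of small tolls that steer a traffic equilibrium towards target flows. A further instance is inverse optimization from a noisy observation [2], with a prior guess for the cost vector. □

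**Example 2** Let $n=m=1$, $B=1$, $c(y)=y$ and $U=[0,M]$ with $M>1$, and let $F(x,q)=x^2+(q-M)^2$. Then $S(x)=\{0\}$ for $x<1$, and $S(1)=U$. The point $(0,0)$ is a strict local minimizer with value $M^2$, whereas $F^\star=F(1,M)=1$. So local optimality gives no approximation factor. □

Let $\varphi(x)\triangleq\min_{y\in U}f(x,y)$ be the value function. We introduce the profit and the cost functions
$$P(x)\triangleq-\varphi(x),\qquad C(q)\triangleq\min\{c(y):y\in U,\ By=q\},$$
with $C=+\infty$ outside $BU$. By (A1), $C$ is proper, convex and lower semicontinuous. Since $P=C^*$, we also have $C=P^*$. Put
$$\Phi(z)\triangleq P(x)+C(q),\qquad J(x,q)\triangleq(q,x),\qquad\Gamma(z)\triangleq\Phi(z)-\tfrac12z^TJz .$$
Then
$$\Gamma(x,q)=P(x)+C(q)-x^Tq=\min\{f(x,y)-\varphi(x):y\in U,\ By=q\}\ge0 .$$
Thus $\Gamma$ measures the violation of the optimal value constraint. Problem (SBP) amounts to minimizing $F$ over the set
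$$G\triangleq\{(x,By):y\in S(x)\}=\{z:\Gamma(z)=0\}=\operatorname{gph}\partial P,$$
which is closed and in general nonconvex.

Our method accesses the lower level only through the convex programs
$$\underset{y\in U}{\text{minimize}}\quad c(y)+\frac1{2h}\|hBy-v\|^2,\qquad h>0,\ v\in\mathbb R^n.\tag{2}$$

**Proposition 1** *Let (A1) hold and let $h>0$.*

(i) *If $y$ solves (2) and $x=v-hBy$, then $y\in S(x)$. Moreover, $T_h(v)\triangleq(x,By)$ is the only point $(x,q)\in G$ with $x+hq=v$.*

(ii) *Given $v=(v_1,v_2)\in\mathbb R^{2n}$, let $(x',q')=T_h(v_1)$ and $(x'',q'')=T_{1/h}(v_2/h)$. Then*
$$z^+\triangleq(x',q'')=\operatorname{prox}_{h\Phi}(v),\qquad(v-z^+)/h=(q',x'')\in\partial\Phi(z^+).$$

*Proof* (i) The gradient of the quadratic term in (2) at the solution $y$ is $-B^Tx$. So the optimality condition for (2) says that $y$ solves (1). Two points of $G$ on the set $x+hq=v$ satisfy $0\le\Delta x^T\Delta q=-h\|\Delta q\|^2$, by monotonicity of $\partial P$. Hence they coincide.

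(ii) We have $q'\in\partial P(x')$ and $x'+hq'=v_1$. Likewise, $x''\in\partial C(q'')$ and $q''+hx''=v_2$. These are the optimality conditions for $\operatorname{prox}_{h\Phi}(v)$. □

One proximal step for $\Phi$ therefore costs two programs (2), and it produces two feasible points of (SBP).

**Remark 1** Apart from the evaluation of $T_h$, the estimates of Sects. 3 and 4 use only (A2) and three facts: $P$ is proper, convex and lower semicontinuous, $C=P^*$, and $G=\operatorname{gph}\partial P$. They hold for the minimization of $F$ over the graph of any such subdifferential.

## 3 A convex relaxation and its gap

Since $\|J\|=1$, the function $F-\frac\mu2z^TJz$ is convex. Therefore
$$V\triangleq\min_z\ \{F(z)+\mu\Gamma(z)\}\tag{3}$$
is a convex program. Its minimum is attained, because the objective is lower semicontinuous and coercive. Clearly $V\le F^\star$.

To bound $F^\star$ in terms of $V$, we start from a solution of (3) and descend on $\Gamma$. Every point of the descent path comes with two feasible points. If both are expensive, $\Gamma$ must be steep there. Since $\Gamma\ge0$, this cannot go on for long.

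We measure cost by $r(z)\triangleq\sqrt{2F(z)/L}$. For $R\ge0$ and $s,t\ge0$, define
$$b_R(s)\triangleq\begin{cases}\sqrt{2R^2-s^2}-s,&s\le R,\\0,&s\ge R,\end{cases}\qquad A_R(t)\triangleq\int_t^\infty b_R(s)\,ds .$$
On $(0,R)$ we have $-2\le b_R'\le-1$. Hence $b_R$ is nonincreasing and 2-Lipschitz, and
$$b_R(s)\ge(R-s)_+,\qquad A_R(t)\le(R-t)_+^2 .\tag{4}$$

**Lemma 1** *The function $r$ is 1-Lipschitz. Let $z=(x,q)$ and $\zeta=(q',x'')\in\partial\Phi(z)$. If $r(x,q')\ge R$ and $r(x'',q)\ge R$, then*
$$\|\zeta-Jz\|\ge b_R(r(z)).$$

*Proof* Apply the upper bound in (A2) with $z'=z-\nabla F(z)/L$. Since $F\ge0$, this gives $\|\nabla F(z)\|\le Lr(z)$. The same upper bound then yields $r(z')^2\le(r(z)+\|z'-z\|)^2$ for all $z'$, which is the first claim.

Put $\xi=(\xi_1,\xi_2)=\zeta-Jz$. Then $(x,q')=z+(0,\xi_1)$ and $(x'',q)=z+(\xi_2,0)$. Adding the upper bounds in (A2) for these two points, we get
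$$F(x,q')+F(x'',q)\le2F(z)+\nabla F(z)^TJ\xi+\tfrac L2\|\xi\|^2 .$$
Dividing by $L/2$ gives $2R^2\le r(z)^2+(r(z)+\|\xi\|)^2$, and the second claim follows. □

**Lemma 2** *We have $A_R(0)=\frac\pi4R^2$ and $\min_{t\ge0}\{\frac\chi2t^2+A_R(t)\}=\alpha R^2$.*

*Proof* For $0\le\theta\le\pi/4$, direct integration gives
$$A_R(\sqrt2R\sin\theta)=R^2\left(\tfrac\pi4-\theta-\sin\theta\cos\theta+\sin^2\theta\right).\tag{5}$$
The first claim is the case $\theta=0$.

The function in the second claim is convex, with derivative $\chi t-b_R(t)$. The derivative vanishes at $t=\sqrt2R\sin\theta$, where $\cos\theta=(1+\chi)\sin\theta$. By (5), the value there is $R^2(\pi/4-\theta)$. Finally, $\tan(\pi/4-\theta)=\chi/(\chi+2)$. □

**Proposition 2** *Let $0<h\le1/3$ and $\Gamma(z^0)<\infty$, and define*
$$z^{k+1}=\operatorname{prox}_{h\Phi}(z^k+hJz^k),\qquad k=0,\dots,N-1.$$
*Let $R\ge0$, and suppose that $r\ge R$ at all $2N$ points of $G$ that Proposition 1(ii) produces in these steps. Then*
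$$A_R(r(z^0))\le(1+3h)\,\Gamma(z^0)+R^2e^{-hN}.$$

*Proof* Put
$$\Delta^k=z^{k+1}-z^k,\qquad s_k=\|\Delta^k\|,\qquad t_k=r(z^0)+\sum_{j<k}s_j .$$
By Lemma 1, $r(z^k)\le t_k$. By Proposition 1(ii), $\zeta^k\triangleq Jz^k-\Delta^k/h$ belongs to $\partial\Phi(z^{k+1})$.

We first estimate the decrease of $\Gamma$. Convexity gives $\Phi(z^k)\ge\Phi(z^{k+1})-(\zeta^k)^T\Delta^k$. Expanding the quadratic part of $\Gamma$, we obtain
$$\Gamma(z^k)-\Gamma(z^{k+1})\ge\frac{s_k^2}h+\frac12(\Delta^k)^TJ\Delta^k\ge\Big(1-\frac h2\Big)\frac{s_k^2}h .\tag{6}$$

Next we estimate the step length. Since $\zeta^k-Jz^{k+1}=-\Delta^k/h-J\Delta^k$, Lemma 1 and the monotonicity of $b_R$ give
$$b_R(t_{k+1})\le(1+h)\,s_k/h .\tag{7}$$
As $b_R$ is 2-Lipschitz, it follows that
$$A_R(t_k)-A_R(t_{k+1})\le s_kb_R(t_{k+1})+s_k^2\le(1+2h)\,s_k^2/h .$$
For $h\le1/3$ we have $1+2h\le(1+3h)(1-h/2)$. Comparing with (6), summing over $k$ and using $\Gamma\ge0$, we get
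$$A_R(t_0)-A_R(t_N)\le(1+3h)\Gamma(z^0).$$

It remains to bound $A_R(t_N)$. Let $e_k=(R-t_k)_+$. If $e_{k+1}>0$, then (4) and (7) give
$$e_k=e_{k+1}+s_k\ge\Big(1+\frac h{1+h}\Big)e_{k+1}\ge e^{h/2}e_{k+1}.$$
The last step uses $\ln(1+\frac h{1+h})\ge\frac h{1+2h}\ge\frac h2$. Hence, by (4), $A_R(t_N)\le e_N^2\le R^2e^{-hN}$. □

**Theorem 3.1** *The following statements hold.*

(i) *Under (A1) and (A2), $V\le F^\star\le\rho(\chi)V$.*

(ii) *For every proper, convex and lower semicontinuous function $P$ on $\mathbb R^n$, and all $x,q\in\mathbb R^n$,*
$$P(x)+P^*(q)-x^Tq\ \ge\ \frac\pi4\operatorname{dist}\big((x,q),\operatorname{gph}\partial P\big)^2 .$$
*The constant $\pi/4$ cannot be increased.*

*Proof* Take $R=\sqrt{2F^\star/L}$, so that $r\ge R$ on all of $G$. In Proposition 2, let $N\to\infty$ and then $h\downarrow0$. This gives
$$\Gamma(z)\ge A_R(r(z))\qquad\text{for all }z.\tag{8}$$
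By Lemma 2,
$$F(z)+\mu\Gamma(z)\ge\mu\Big(\frac\chi2r(z)^2+A_R(r(z))\Big)\ge\mu\alpha R^2=\frac{F^\star}{\rho(\chi)},$$
which proves (i).

For (ii), recall Remark 1 and apply (8) with $F=\frac12\|\cdot-z\|^2$ and $L=1$. Then $r(z)=0$ and $R=\operatorname{dist}(z,G)$, and Lemma 2 gives the inequality. For sharpness, let $P$ be a primitive of the nondecreasing function
$$p_*(t)\triangleq\begin{cases}-1,&t\le0,\\-\sqrt{1-t^2},&0\le t\le1,\\0,&t\ge1.\end{cases}\tag{9}$$
At the origin the distance equals 1, and the left-hand side equals $P(0)-\inf P=\pi/4$. □

In particular, suppose that $y\in U$ satisfies the relaxed constraint $f(x,y)\le\varphi(x)+\varepsilon$ of [16]. Then $(x,By)$ lies within distance $2\sqrt{\varepsilon/\pi}$ of $G$, whatever the lower level data in (A1).

## 4 A scheme with a global guarantee

The method has two phases. The first solves (3) approximately by proximal gradient steps. The second drops the upper level term and follows the path of Proposition 2.

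> **Algorithm 1: Relax and descend**
>
> **Data:** $\eta\in(0,1]$, $\ h=\eta/10$, $\ h_0=1/(1+\chi)$, $\ N_1=\lceil(1+\chi)/h\rceil$, $\ N_2=\lceil h^{-1}\ln(4/h)\rceil$.
>
> **(S.0)** Let $z$ be the unconstrained minimizer of $F$.
>
> **(S.1)** Repeat $N_1$ times: $\ z\leftarrow\operatorname{prox}_{h_0\Phi}\big(z+h_0Jz-h_0\nabla F(z)/\mu\big)$.
>
> **(S.2)** Repeat $N_2$ times: $\ z\leftarrow\operatorname{prox}_{h\Phi}(z+hJz)$, and store the two feasible pairs $(x,y)$ given by Proposition 1.
>
> **(S.3)** Return a stored pair $(\hat x,\hat y)$ with the least value of $F(x,By)$.

In Example 1, the starting point in (S.0) is simply the pair of targets.

**Theorem 4.1** *Under (A1) and (A2), Algorithm 1 returns a $(1+\eta)\rho(\chi)$-approximate solution of (SBP). It solves*
$$2(N_1+N_2)=O\big(\eta^{-1}(\chi+\log\eta^{-1})\big)$$
*programs of the form (2), and the implied constant is absolute.*

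*Proof* Feasibility and the count follow from Proposition 1.

Write $E=F/\mu+\Gamma=\Phi+H$, where $H(z)=F(z)/\mu-\frac12z^TJz$. The function $H$ is convex and has a $(1+\chi)$-Lipschitz gradient. Step (S.1) is the proximal gradient method for $E$ with step size $1/(1+\chi)$. Let $z_F$ be its starting point, $z^0$ its last iterate, and $\bar z$ a minimizer of $E$. The standard rate of this method [6, Theorem 10.21] is
$$E(z^0)\le E(\bar z)+\frac{(1+\chi)\|\bar z-z_F\|^2}{2N_1}.$$
By (A2) and $F\ge0$, we have $\frac12\|\bar z-z_F\|^2\le F(\bar z)/\mu\le E(\bar z)=V/\mu$. Hence
$$E(z^0)\le(1+h)V/\mu .\tag{10}$$

Let $R=r(\hat x,B\hat y)$. By (S.3), Proposition 2 applies to the steps in (S.2) with this $R$. Together with Lemma 2, it gives
$$\alpha R^2\le\frac\chi2r(z^0)^2+A_R(r(z^0))\le(1+3h)E(z^0)+R^2e^{-hN_2}.$$
Since $\alpha\ge\arctan(1/3)>1/4$, we have $e^{-hN_2}\le h/4\le h\alpha$. Using (10), we conclude that
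$$F(\hat x,B\hat y)=\frac L2R^2\le\frac{\chi}{2\alpha}\,\frac{(1+3h)(1+h)}{1-h}\,V\le(1+10h)\,\rho(\chi)\,F^\star .$$
The last inequality holds because $h\le1/10$ and $V\le F^\star$. □

By (10), the algorithm also provides the lower bound $\mu E(z^0)/(1+h)$ on $F^\star$. This certifies the quality of the output on each instance.

**Corollary 1** *Fix rational numbers $\chi\ge1$ and $\hat\rho>\rho(\chi)$. Consider instances satisfying (A1) and (A2) with $L/\mu=\chi$, in which $U$ is a polytope given by inequalities, $c$ and $F$ are quadratic, and all data (including $\mu$) are rational. A $\hat\rho$-approximate solution can be computed in polynomial time.*

*Proof* Each program (2) is a convex quadratic program, and can be solved exactly in polynomial time [15]. For a fixed rational $\eta$, Algorithm 1 solves a constant number of them. □

## 5 The factor cannot be improved

We reduce from Label Cover. An instance consists of a bipartite graph $(V_1,V_2,\mathcal E)$ in which all vertices of $V_1$ have the same positive degree, a finite alphabet $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices *satisfies* the edge $e=(u,v)$ if $\psi_e$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges satisfied by one labelling.

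The PCP theorem [1] and the parallel repetition theorem [20] give the following statement. For every $\delta\in(0,1)$ there is an alphabet for which it is NP-hard to distinguish instances of value 1 (*yes-instances*) from instances of value at most $\delta^2$ (*no-instances*).

By taking $|V_1|$ disjoint copies, we may assume that $|V_1|$ is a perfect square. Let $\Omega$ be the polytope of all $\omega\ge0$ such that
$$\sum_{j\in\Sigma}\omega_{v,j}\le1\quad(v\in V_1\cup V_2),\qquad\omega_{u,j}\le\omega_{v,\psi_e(j)}\quad(e=(u,v)\in\mathcal E,\ j\in\Sigma).$$
Put $\Pi\omega\triangleq|V_1|^{-1/2}(\omega_{u,j})_{u\in V_1,\,j\in\Sigma}$ and $K\triangleq\Pi\Omega$.

**Lemma 3** *The maximum of $\|k\|$ over $K$ equals 1 for yes-instances, and is at most $\delta$ for no-instances.*

*Proof* Given $\omega\in\Omega$, label each vertex $v$ independently, choosing $j$ with probability at least $\omega_{v,j}$. The edge $e=(u,v)$ is satisfied with probability at least
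$$\sum_j\omega_{u,j}\,\omega_{v,\psi_e(j)}\ge\sum_j\omega_{u,j}^2 .$$
Average over the edges and use the equal degrees in $V_1$. This shows that $\|\Pi\omega\|^2$ is at most the value of the instance. Conversely, the indicator vector of a labelling that satisfies every edge belongs to $\Omega$ and has $\|\Pi\omega\|=1$. □

The reduction uses one good whose supply curve follows the quarter circle (9). It adds a second technology, which moderate prices can make profitable only if $K$ contains a long vector.

**Theorem 5.1** *Let $\chi\ge1$ be rational and $1\le\hat\rho<\rho(\chi)$. Write $x=(t,x')$ and $q=(q_0,q')$ with $t,q_0\in\mathbb R$, and let*
$$F(x,q)=\chi(t^2+q_0^2)+\|x'\|^2+\|q'\|^2 .\tag{11}$$
*For problems (SBP) with this objective and a linear program at the lower level, it is NP-hard to distinguish $F^\star<\chi/\hat\rho$ from $F^\star\ge\chi$. In particular, computing a $\hat\rho$-approximate solution is NP-hard.*

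Note that (11) satisfies (A2) with $\mu=2$ and $L=2\chi$.

*Proof* *Step 1: constants that depend only on $\chi$ and $\hat\rho$.* For a nondecreasing function $p$ and a number $a\in(0,1/\sqrt2)$, let
$$\gamma(p,a)\triangleq\sup_{t\in\mathbb R}\int_a^t(-p(s)-a)\,ds .$$
For the function $p_*$ in (9) and $a=\sin\theta$, the supremum is attained at $t=\cos\theta$, and
$$\gamma(p_*,a)=\tfrac\pi4-\theta-\sin\theta\cos\theta+\sin^2\theta .$$
Choose $\theta$ with $\cos\theta=(1+\chi)\sin\theta$, as in Lemma 2. Then
$$2\chi a^2+2\gamma(p_*,a)=2\alpha=\chi/\rho(\chi)<\chi/\hat\rho .$$

Now let $p$ be a nondecreasing step function with finitely many rational values and breakpoints, such that $p=p_*$ outside $(0,1)$ and $-1\le p\le p_*$ on $(0,1)$. The integral $\int_0^1|p-p_*|$ can be made arbitrarily small, and it bounds $\gamma(p,a)-\gamma(p_*,a)$. We can therefore fix such a $p$ and positive rationals $a,\beta$ for which, with $\gamma\triangleq\gamma(p,a)$,
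$$\beta^2>\gamma,\qquad2\chi a^2+2\beta^2<\chi/\hat\rho .\tag{12}$$

Let $P_0(t)=\int_0^tp$. This function is convex and piecewise linear, say $P_0(t)=\max_i(p_it-c_i)$ with rational coefficients. By the choice of $p$,
$$t^2+q_0^2\ge1\qquad\text{whenever }q_0\in\partial P_0(t).\tag{13}$$
Define the affine function $\ell(t)\triangleq P_0(a)-a(t-a)-\beta^2$. The definition of $\gamma$ gives
$$\ell(t)\le P_0(t)-(\beta^2-\gamma)\qquad\text{for all }t.\tag{14}$$
Finally, fix $\delta\in(0,1)$ with $\beta\delta\sqrt\chi<\beta^2-\gamma$.

*Step 2: the lower level.* Take a Label Cover instance for this $\delta$. The follower's variables are $y=(\lambda,\tau,\omega)$, and we set
$$U=\Big\{\lambda\ge0,\ \tau\ge0,\ \sum_i\lambda_i+\tau=1,\ \omega\in\tau\Omega\Big\},$$
$$By=\Big(\sum_ip_i\lambda_i-a\tau,\ \beta\Pi\omega\Big),\qquad c(y)=\sum_ic_i\lambda_i-\ell(0)\tau .$$
The condition $\omega\in\tau\Omega$ is linear: one replaces the right-hand side 1 in the definition of $\Omega$ by $\tau$. So the lower level is a rational linear program of polynomial size over a polytope. Its profit function is
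$$P(t,x')=\max\{P_0(t),\ \ell(t)+\beta\sigma_K(x')\}.\tag{15}$$

*Step 3: yes-instances.* Take $k\in K$ with $\|k\|=1$. Since $K$ lies in the unit ball, $\sigma_K(\beta k)=\beta$, with the maximum attained at $k$. At $x=(a,\beta k)$ both terms in (15) equal $P_0(a)$. Hence $q=(-a,\beta k)$ belongs to $\partial P(x)$. By (12),
$$F^\star\le2\chi a^2+2\beta^2<\chi/\hat\rho .$$

*Step 4: no-instances.* Suppose that $(x,q)\in G$ and $F(x,q)<\chi$. Then $\|x'\|<\sqrt\chi$, and Lemma 3 gives
$$\beta\sigma_K(x')\le\beta\delta\sqrt\chi<\beta^2-\gamma .$$
By (14), the second term in (15) is strictly smaller than the first near $x$. Thus $q_0\in\partial P_0(t)$, and (13) yields $F(x,q)\ge\chi$. This contradiction shows that $F^\star\ge\chi$. □

Corollary 1 and Theorem 5.1 together identify $\rho(\chi)$ as the threshold of polynomial-time approximability, unless P = NP.

## 6 Application to market regulation

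In the model of [16, Sect. 5], several firms produce regulated goods at strictly convex quadratic costs, and fixed-price goods at linear costs. They are subject to production bounds and to shared convex constraints, and their response minimizes the potential of their game. This lower level has the form (1), where $By$ is the total supply of the regulated goods. The convexifying term added in [16] depends only on the prices and does not affect $S$. The regulator solves
$$\underset{x,y}{\text{minimize}}\quad\kappa\|x-l\|^2+(1-\kappa)\|By-d\|^2\qquad\text{s.t.}\quad x\in X\triangleq[l,u],\quad y\in S(x).\tag{16}$$
The only difference from Example 1 is the presence of price bounds. Their effect is governed by the following condition.

**Definition 2** Problem (16) satisfies the *boundary condition* if, for all $x\in X$, $y\in S(x)$ and $i$,
$$x_i=l_i\ \Rightarrow\ (By)_i\le d_i,\qquad x_i=u_i\ \Rightarrow\ (By)_i\ge d_i .$$

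**Theorem 6.1** *Let $0<\kappa<1$ and $\rho_1\triangleq\rho(1)=1/\arctan(3/4)$.*

(i) *Under (A1) and the boundary condition, for every $\eta\in(0,1]$, a $(1+\eta)\rho_1$-approximate solution of (16) is obtained by solving $O(\eta^{-1}(1+\log\eta^{-1}))$ convex programs.*

(ii) *Under the boundary condition, every factor $\hat\rho<\rho_1$ is NP-hard to attain.*

(iii) *Without the boundary condition, every constant factor is NP-hard to attain.*

*In (ii) and (iii), $\kappa$ is part of the input, and the hard instances have one firm, $\kappa=1/2$ and affine constraints.*

*Proof* (i) Rescale as in Example 1, so that $\chi=1$. By Remark 1, we may run Algorithm 1 with $P+\delta_X$ in place of $P$. Since $P$ is finite, the relevant graph is
$$G_X=\{(x,By+\nu):x\in X,\ y\in S(x),\ \nu\in N_X(x)\}.$$
The corresponding map $T_h$ is evaluated by solving
$$\underset{y\in U,\ \nu\in\mathbb R^n}{\text{minimize}}\quad c(y)+\sigma_X(\nu)+\frac1{2h}\|h(By+\nu)-v\|^2 .$$
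Indeed, with $x=v-h(By+\nu)$, the optimality conditions read $y\in S(x)$ and $x\in\partial\sigma_X(\nu)$. The latter means that $x\in X$ and $\nu\in N_X(x)$.

Taking $\nu=0$ shows that the minimum of $F$ over $G_X$ is at most the optimal value of (16). On the other hand, the boundary condition gives $\nu^T(By-d)\ge0$ for all $x\in X$, $y\in S(x)$ and $\nu\in N_X(x)$. Hence $\|By-d\|\le\|By+\nu-d\|$. So discarding $\nu$ from the output gives a feasible point of (16) without increasing the objective. The claim follows from Theorem 4.1.

(ii) Take the instance of Theorem 5.1 with $\chi=1$, and add $\frac\vartheta2\|By\|^2$ to the cost, for a small rational $\vartheta\in(0,1]$. Regard $q$ as the regulated goods, $y$ as the fixed-price goods, and $q=By$, $y\in U$ as the constraints. Set $l=d=0$ and $\kappa=1/2$, so that the objective is $\|z\|^2/2$. This is an instance of the model of [16]. Its sign conventions are restored by translating quantities, demands, prices and unit costs.

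A pair $(x,q)$ belongs to the new graph exactly when $(\tilde x,q)$ belongs to the old one, where $\tilde x=x-\vartheta q$. This linear map and its inverse have norm at most $1+\vartheta$. So, for small $\vartheta$, the ratio between the bounds for no-instances and yes-instances still exceeds $\hat\rho$.

Give every coordinate of $x'$ the cap $2\beta$, and give $t$ a cap $u_0\ge2$ chosen below. The prices of Step 3 become $((1-\vartheta)a,(1+\vartheta)\beta k)$, which lie in $X$. It remains to verify the boundary condition.

We always have $q_0\le0$ and $q'\ge0$. This settles the floor of $t$ and the caps of $x'$.

Suppose that $x_i'=0$ and $q_i'>0$. Then $\tilde x_i'<0$. Setting the corresponding variable $\omega_{u,j}$ to zero preserves feasibility and raises the profit in the linear program at the prices $\tilde x$. This is a contradiction, which settles the floors of $x'$.

Finally, let $t=u_0$, and let $n'$ be the dimension of $x'$. Then $\tilde t\ge u_0$. Since $K$ is nonnegative and lies in the unit ball, $\sigma_K(\tilde x')\le\sigma_K(x')\le2\beta\sqrt{n'}$. As $\ell$ has slope $-a<0$, we can choose $u_0=O(n')$ with $\ell(u_0)+2\beta^2\sqrt{n'}<P_0(1)$. Then (15) is constant near $\tilde x$, and so $q_0=0$.

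(iii) Fix a rational $\beta\in(0,1/2]$, and take $\vartheta=\beta^2/2$ and $\delta<\beta/4$. Build a linear program as in Step 2, now with profit function
$$P(t,x')=\max\{t,\ \beta\sigma_K(x')-\beta^2\}.$$
Add the quadratic cost as in (ii), and set $l=d=0$ with all caps equal to 1.

For a yes-instance, the point $x=(0,(1+\vartheta)\beta k)$, $q=(0,\beta k)$ is feasible and has $\|z\|^2\le5\beta^2$.

For a no-instance, suppose that a feasible $z$ has $\|z\|<1$. Then $\tilde t\ge-\vartheta$ and $\|\tilde x'\|<2$, so
$$\beta\sigma_K(\tilde x')-\beta^2\le2\beta\delta-\beta^2<-\vartheta\le\tilde t .$$
Hence $q_0=1$, a contradiction. The gap between the two cases is thus at least $1/(5\beta^2)$, which can be made arbitrarily large. □

## 7 Conclusions

For the price regulation problems of Sect. 2, the optimal value approach yields global information. One convex relaxation, followed by a descent on the violation of the optimal value constraint, comes arbitrarily close to the factor $\rho(\chi)$. No polynomial-time method has a smaller factor, unless P = NP.

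The structure of the class matters. The upper level sees the follower only through the priced quantities, and Theorem 6.1(iii) shows that price bounds cannot be added freely. We have not analyzed inexact solution of the subproblems, nor tested the method numerically.

## Appendix A: An unconditional lower bound

Above the threshold, a number of programs (2) that is independent of the dimension suffices. We show here that below the threshold exponentially many are needed.

Consider a possibly randomized method that knows $F$ and has unlimited computing power. It learns about the lower level only by choosing $(h,v)$ and receiving $T_h(v)$ together with the optimal value of (2). After at most $N$ queries it outputs a point $z$.

**Theorem A.1** *Let $\chi\ge1$ and $1\le\hat\rho<\rho(\chi)$. There is $\delta>0$ with the following property. For every $n$ and every such method, there is an instance satisfying (A1), with $n+1$ prices and objective (11), on which*
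$$\mathbb P\big(z\in G\text{ and }F(z)\le\hat\rho F^\star\big)\le(N+1)e^{-n\delta^2/2}.$$

*Proof* Take the data of Step 1 in the proof of Theorem 5.1, which does not use the rationality of $\chi$. Since $\beta<\sqrt\chi$, we have $\beta^2\delta<\beta^2-\gamma$. For a unit vector $k\in\mathbb R^n$, put
$$\bar P(x)=P_0(t)+\beta\delta\|x'\|,\qquad P_k(x)=\max\{\bar P(x),\ \ell(t)+\beta^2\delta+\beta k^Tx'\}.$$
Each of these functions is the maximum of a compact family of affine functions. It is therefore the profit function of an instance satisfying (A1), with $B=I$ and $c$ equal to its conjugate.

The two terms of $P_k$ agree at $(a,\beta k)$. As in Step 3, it follows that $F^\star<\chi/\hat\rho$ for $P_k$. By (14), $P_k=\bar P$ near every $x$ with $k^Tx'\le\delta\|x'\|$.

Fix the random choices of the method and run it on $\bar P$. The answers and the output contain at most $N+1$ price vectors, and none of them depends on $k$. Draw $k$ uniformly from the sphere. For a fixed $x'$, the event $k^Tx'>\delta\|x'\|$ has probability at most $e^{-n\delta^2/2}$ [5, Lemma 2.2].

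Suppose that none of these events occurs. An answer to a query is determined by the point $T_h(v)$ and by the profit at its price vector. By the uniqueness in Proposition 1(i), the run on $P_k$ is then identical to the run on $\bar P$. Its output is either infeasible or lies in $\operatorname{gph}\partial\bar P$, where $F\ge\chi>\hat\rho F^\star$ by (13). Averaging over $k$ and over the random choices proves the claim. □

## Appendix B: Other lower levels

**Fully convex lower levels.** Let $f$ be continuously differentiable and jointly convex on $\mathbb R^n\times U$, with $U$ nonempty, convex and compact. By [16, Proposition 1], $\varphi$ is convex and differentiable, and $\nabla\varphi(x)=\nabla_xf(x,y)$ for every $y\in S(x)$. Suppose that the leader chooses $x\in\mathbb R^n$ to minimize $F(x,\nabla_xf(x,y))$, with $F$ as in (A2). In other words, the leader cares about its decision and the follower's marginal values.

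Theorem 4.1 then holds with $P=\varphi$, by Remark 1. The point $T_h(v)$ is obtained by minimizing $f(x,y)+\|x-v\|^2/(2h)$ over $\mathbb R^n\times U$, which is a convex program.

**Equilibria without a potential.** Let $G$ be the graph of an arbitrary maximal monotone operator, and let $F(z)=\|z\|^2$. By Minty's theorem [19], such graphs are exactly the sets
$$G=\{(x,q):q-x=M(x+q)\}$$
with $M:\mathbb R^n\to\mathbb R^n$ nonexpansive. With $w=x+q$ we have $2F=\|w\|^2+\|M(w)\|^2$. Since
$$\|M(0)\|^2\le(\|w\|+\|M(w)\|)^2\le2\big(\|w\|^2+\|M(w)\|^2\big),$$
the point with $w=0$ is a 2-approximate solution.

In this generality the factor 2 is optimal unless P = NP, even if $M$ can be evaluated by linear programming. Take $M(w_0,w')=(1-\sigma_K(w'),0)$, with $K$ as in Lemma 3. This map is nonexpansive, and the minimum of $2F$ is $1/(1+\max_{k\in K}\|k\|^2)$. This equals $1/2$ for yes-instances and is at least $1/(1+\delta^2)$ for no-instances. Hence it is the existence of a potential for the followers that lowers the threshold from 2 to $1/\arctan(3/4)$.
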